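# The limits of multivariate information in submodular ambiguity sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular ambiguity set is specified by upper bounds on the expectations of submodular functions. Natarajan, Padmanabhan and Ramachandra introduced these sets and gave a compact linear program for discrete uncertainty when every function involves at most two variables. We ask how much can be gained from functions of more variables. Our benchmark is the sharpest bound given by any submodular ambiguity set that contains the empirical distribution of a sample from $\{0,1\}^N$.

For a nonnegative cost that is the maximum of $K$ supermodular quadratics, we show that the bivariate linear program is within a factor $K(N+1)$ of the benchmark. It can lose a factor $N/8$ when $K=2$. Our main result is that, for every fixed $\epsilon>0$, approximating the benchmark within $N^{1-\epsilon}$ is NP-hard. This holds even for the probability of a single scenario, a cost with two affine pieces. Hence, for every fixed $K\ge2$, no polynomial time method improves the exponent of the bivariate guarantee unless P = NP.

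For unrestricted $K$, the bivariate program can lose a factor $N^2/4$, and we give a polynomial sized linear program that loses $O(N^{3/2})$. The hardness result extends to the continuous cube with Lipschitz test functions and a constraint tolerance of at most $N^{-3}$.

## 1 Introduction

In distributionally robust optimization, a decision is evaluated by a worst-case expectation

$$\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[g(\tilde\xi)]. \tag{1.1}$$

Here $g$ is the cost of the decision, $\tilde\xi$ is a vector of $N$ random variables, and the ambiguity set $\mathcal P$ records what is known about its distribution. Natarajan, Padmanabhan and Ramachandra [13] proposed the *submodular ambiguity set*

$$\mathcal P_{\rm sub}=\{\mathbb P \mid \mathbb E_{\mathbb P}[f_l(\tilde\xi)]\le\gamma_l,\ \forall l\in[L]\},\qquad f_1,\dots,f_L\text{ submodular}. \tag{1.2}$$

Suppose each variable has finite support, $g$ is a maximum of listed supermodular functions, and all functions can be evaluated efficiently. They prove that (1.1) can then be computed in polynomial time [13, Theorem 4.1]. If the $f_l$ are univariate or bivariate and the pieces of $g$ are quadratic, a compact linear program suffices [13, Theorem 4.3].

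These results take the functions $f_l$ as given. A modeler who has data must choose them, and each additional constraint that the data satisfy can only sharpen the bound. This raises two questions. How much sharper than the bivariate bound is the best bound of this kind? And how much of the difference can an efficient method recover?

We study both questions for Bernoulli variables and nonnegative costs with $K$ supermodular quadratic pieces. Let $\rho^*$ be the least value of (1.1) over all sets (1.2) that contain the empirical distribution. Our contributions are as follows.

**(a)** *The value of multivariate information.* The bivariate linear program returns at most $K(N+1)\rho^*$. For $K=2$ it can return more than $N\rho^*/8$. Its worst-case loss for fixed $K\ge 2$ is therefore of order $N$.

**(b)** *A matching lower bound for all efficient methods.* For every fixed $\epsilon>0$, it is NP-hard to approximate $\rho^*$ within $N^{1-\epsilon}$. This holds with at most $N$ samples and a cost that is the indicator of one scenario. It applies in particular to every polynomial time rule for choosing efficiently computable $f_l$ from the data and the cost. The main step is the construction of a submodular function that bounds the probability of a scenario in terms of the chromatic number of a graph.

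**(c)** *A stronger linear program for many pieces.* For unrestricted $K$, the bivariate program can lose a factor $N^2/4$. Adding polynomially many variables and constraints reduces the loss to $O(N^{3/2})$. In this regime we do not close the gap to the lower bound in (b).

**(d)** *Continuous uncertainty.* The lower bound also holds on $[0,1]^N$ when only Lipschitz functions are used and the constraints are relaxed by at most $N^{-3}$.

Section 1.1 fixes notation and Section 2 discusses earlier work. Section 3 defines the bivariate and multivariate bounds and compares them on examples. Sections 4 and 5 state the results for discrete and continuous uncertainty, and Section 6 concludes. Appendix A contains the proofs. Appendix B states the known results that they use.

### 1.1 Notations

We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. A tilde marks a random quantity, and $\mathbb 1$ denotes an indicator. The coordinatewise minimum and maximum of two vectors are $\xi\wedge\eta$ and $\xi\vee\eta$, called their meet and join. A function is submodular if $f(\xi)+f(\eta)\ge f(\xi\wedge\eta)+f(\xi\vee\eta)$ for all $\xi,\eta$, and supermodular if $-f$ is submodular.

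We give every $\xi\in\{0,1\}^N$ two constant coordinates, $\xi_0=1$ and $\xi_{N+1}=0$, and put $\mathcal I=\{0,\dots,N\}\times[N+1]$. For a set $S$, we abbreviate $S\cup\{v\}$ to $S+v$. The chromatic number and independence number of a graph $G$ are $\chi(G)$ and $\alpha(G)$. An algorithm *approximates $\rho$ within a factor $\theta$* if it returns a number in $[\rho,\theta\rho]$.

## 2 Submodular ambiguity sets and related work

A distribution that gives every submodular function an expectation no larger than a reference distribution does is said to dominate it in the *supermodular order*. Among distributions with fixed marginals, the comonotonic one is the largest in this order [21]. Meyer and Strulovici [12] characterize the order on a finite grid by elementary transfers of probability mass. This gives a linear program whose size is exponential in $N$.

The corresponding order for convex functions is tractable. By Strassen's theorem [20], the distributions that satisfy every convex constraint satisfied by a sample $\xi^1,\dots,\xi^m$ are the laws of conditional expectations of a uniformly drawn sample point. Jensen's inequality then shows that the worst-case expectation of a maximum of concave functions $g_1,\dots,g_K$ is

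$$\max\Big\{\sum_k\lambda_k\, g_k\Big(\sum_r w_{k,r}\xi^r/\lambda_k\Big)\ \Big|\ w\ge0,\ \sum_k w_{k,r}=\tfrac1m,\ \lambda_k=\sum_r w_{k,r}\Big\}.$$

This is a concave maximization in $mK$ variables. Our lower bound shows that the analogy between convex and submodular ambiguity sets developed in [13] does not extend this far. Other limits, concerning semidefinite relaxations for submodular quadratics on a box, appear in [5, 22].

The dual of our problem asks for a nonnegative submodular function that is small on the samples and large where the cost is large. It is related to the extension of partial functions to submodular functions [4, 19]. The closest approximation result is due to Devanur, Dughmi, Schwartz, Sharma and Singh [7]. They show that a nonnegative submodular function vanishing on the empty and full sets is approximated by a directed cut function within $O(N^2)$, and that this is tight. Our Example 3 is based on their lower bound, and our proof of Theorem 4.1 refines their use of constrained minimizers.

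Nonnegative submodular functions also occur as complexity measures for monotone computation. Razborov's rank measure [15] is submodular, as shown by Robere, Pitassi, Rossman and Cook [16]. Robere and Zuiddam [17] relate such measures to amortized comparator circuits by duality. Example 2 uses a rank measure. We know of no published inapproximability result for $\rho^*$.

Our reduction starts from the hardness of coloring [8, 23] and borrows two devices. The first is to take a graph power so that a fixed polynomial loss becomes negligible, as in hardness results for proper learning [1, 6]. The second is to absorb bounded violations of submodularity into a large submodular term; see [14] for a recent use. The difficulty here is that this term must vanish on almost all samples. The usual strictly submodular choices are therefore unavailable.

## 3 Building submodular ambiguity sets from data

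We make two assumptions.

**Assumption (A1).** The data are points $\xi^1,\dots,\xi^m\in\{0,1\}^N$, not necessarily distinct. Their empirical distribution is $\hat{\mathbb P}$.

**Assumption (A2).** The cost $g=\max_{k\in[K]}g_k$ is nonnegative on $\{0,1\}^N$. Each piece has rational coefficients and the form

$$g_k(\xi)=\sum_{i=0}^N b_{i,k}\,\xi_i-\sum_{1\le i<j\le N}a_{i,j,k}\,\xi_i(1-\xi_j),\qquad a_{i,j,k}\ge0.$$

On $\{0,1\}^N$ these pieces are exactly the supermodular quadratics allowed in [13, Theorem 4.3]. Individual pieces may take negative values.

### 3.1 Bivariate information

Let $p_i=\hat{\mathbb P}(\tilde\xi_i=1)$ and $p_{i,j}=\hat{\mathbb P}(\tilde\xi_i=1,\tilde\xi_j=0)$. A submodular function of two bits is an affine function plus a nonnegative multiple of $\xi_i(1-\xi_j)$. The smallest set that contains $\hat{\mathbb P}$ and uses only univariate and bivariate submodular functions is therefore

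$$\mathcal P_{\rm bi}=\{\mathbb P\mid \mathbb P(\tilde\xi_i=1)=p_i,\ \ \mathbb P(\tilde\xi_i=1,\tilde\xi_j=0)\le p_{i,j},\ \ \forall i,j\in[N]\}.$$

Let $\rho_{\rm bi}$ be the value of (1.1) over this set. For Bernoulli variables, the linear program of [13, Theorem 4.3] can be written as follows, with $x_{N+1,k}=0$:

$$
\begin{aligned}
\rho_{\rm bi}=\max\ \ &\sum_{k\in[K]}\Big(\sum_{i=0}^N b_{i,k}x_{i,k}-\sum_{1\le i<j\le N}a_{i,j,k}z_{i,j,k}\Big)\\
\text{s.t. }\ &\textstyle\sum_k x_{i,k}=p_i, && 0\le i\le N,\\
&0\le x_{i,k}\le x_{0,k}, && 0\le i\le N,\ k\in[K],\\
&\textstyle\sum_k z_{i,j,k}\le p_{i,j}, && (i,j)\in\mathcal I,\\
&z_{i,j,k}\ge (x_{i,k}-x_{j,k})^+, && (i,j)\in\mathcal I,\ k\in[K].
\end{aligned}\tag{3.1}
$$

We recall both directions of their argument, since we use them later. Given $\mathbb P\in\mathcal P_{\rm bi}$, write $\mathbb P=\sum_k\mathbb P_k$, where $\mathbb P_k$ is its restriction to the points at which $k$ is the first maximizing piece. Then

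$$x_{i,k}=\mathbb P_k(\tilde\xi_i=1),\qquad z_{i,j,k}=\mathbb P_k(\tilde\xi_i=1,\tilde\xi_j=0) \tag{3.2}$$

is feasible and has objective value $\mathbb E_{\mathbb P}[g]$.

Conversely, given a feasible $(x,z)$,ler $\mu_k$ be the comonotonic measure with total mass $x_{0,k}$ and marginals $x_{i,k}$; see (B3) in Appendix B. Then

$$\mu_k(\tilde\xi_i=1,\tilde\xi_j=0)=(x_{i,k}-x_{j,k})^+\le z_{i,j,k}. \tag{3.3}$$

So $\sum_k\mu_k\in\mathcal P_{\rm bi}$, and the objective value is at most $\sum_k\int g_k\,d\mu_k$.

**Example 1 (Probability of one scenario).** For $s\in\{0,1\}^N$, let

$$g^s(\xi)=\max(1-\|\xi-s\|_1,\ 0).$$

Both pieces are affine on $[0,1]^N$. On $\{0,1\}^N$ the cost is the indicator of $s$. We claim that $\rho_{\rm bi}$ equals

$$\lambda:=\min\{p_{i,j}\mid (i,j)\in\mathcal I,\ s_i=1,\ s_j=0\}.$$

Clearly $\rho_{\rm bi}\le\lambda$. For the reverse inequality, take $x_{i,1}=\lambda s_i$, $x_{i,2}=p_i-\lambda s_i$ and $z_{i,j,k}=(x_{i,k}-x_{j,k})^+$. Then

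$$z_{i,j,1}+z_{i,j,2}=\begin{cases}(p_i-p_j)^+ & \text{if } s_i=s_j,\\ \max(\lambda,\ p_i-p_j) & \text{if } s_i>s_j,\\ (p_i-p_j+\lambda)^+ & \text{if } s_i<s_j.\end{cases}$$

Each value is at most $p_{i,j}$, because $p_{i,j}-p_{j,i}=p_i-p_j$. The bounds on $x$ follow from the pairs in $\mathcal I$ that involve a constant coordinate. The objective value is $\lambda$.

### 3.2 Multivariate information

Intersecting all sets (1.2) that contain $\hat{\mathbb P}$ gives

$$\mathcal P^*=\{\mathbb P\mid \mathbb E_{\mathbb P}[f]\le\mathbb E_{\hat{\mathbb P}}[f]\text{ for every submodular }f:\{0,1\}^N\to\mathbb R\}.$$

Define $\rho^*=\max_{\mathbb P\in\mathcal P^*}\mathbb E_{\mathbb P}[g]$. The submodular functions form a polyhedral cone that contains all constants. The set $\mathcal P^*$ consists of the nonnegative measures $\mathbb P$ for which $\hat{\mathbb P}-\mathbb P$ lies in the dual cone. Linear programming duality therefore gives

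$$\rho^*=\min\{\mathbb E_{\hat{\mathbb P}}[h]\mid h\text{ submodular},\ h\ge g\}. \tag{3.4}$$

For an optimal $h$, the single constraint $\mathbb E_{\mathbb P}[h]\le\mathbb E_{\hat{\mathbb P}}[h]$ already yields the bound $\rho^*$. So this definition agrees with the one in the introduction.

The following representation is used in the examples and in the reduction. Let $V$ be a finite set and $N=2|V|$, with coordinates $\xi_v$ and $\xi'_v$ for $v\in V$. We identify a point with the pair of sets

$$S=\{v\mid\xi_v=1\},\qquad T=\{v\mid\xi'_v=0\}.$$

In this representation,

$$(S,T)\vee(S',T')=(S\cup S',\,T\cap T'),\qquad (S,T)\wedge(S',T')=(S\cap S',\,T\cup T'). \tag{3.5}$$

Submodularity of a function of $(S,T)$ always refers to these operations.

**Example 2 (A linear gap with two pieces).** Let $V$ be a vector space over $\mathbb F_2$ with $q\ge2$ elements. The sample contains $(U,V\setminus U)$ once for each of the $2(q-1)$ affine hyperplanes $U$. It also contains $q/2$ copies of $(\{v\},\{v\})$ for each $v\in V$. The cost is $g^s$ with $s=(V,V)$.

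For all $v,w\in V$, exactly $q/2$ samples have $v\in S$ and $w\in T$. By Example 1, $\rho_{\rm bi}=q/(2m)$.

Now take the real $V\times V$ matrix with zeros on the diagonal and ones elsewhere. Let $h(S,T)$ be the rank of its $S\times T$ submatrix. This function is submodular by (B4). It equals $1$ on the hyperplane samples, $0$ on the other samples, and $q$ at $s$. Using $h/q$ in (3.4) gives $\rho^*<2/m$. Hence $\rho_{\rm bi}>(N/8)\rho^*$.

**Example 3 (A quadratic gap with many pieces).** Let $|V|=q\ge 2$ and

$$g(\xi)=\max\Big(0,\ \max_{v,w\in V}(\xi_v-\xi'_w)\Big)=\mathbb 1_{S\ne\emptyset,\ T\neq\emptyset}.$$

The sample contains $(V,V)$ once, and $q$ copies of each of $(\{v\},\emptyset)$ and $(\emptyset,\{v\})$ for $v\in V$. The cost is the rank function of the all-ones matrix, so it is submodular and $\rho^*=\mathbb E_{\hat{\mathbb P}}[g]=1/m$.

Consider a second list. It contains every $(\{v\},\{w\})$ once, $(V,\emptyset)$ and $(\emptyset,V)$ once each, and $q^2-1$ copies of $(\emptyset,\emptyset)$. It has the same length and the same bivariate marginals as the sample, and its average cost is $q^2/m$. Hence $\rho_{\rm bi}\ge(N^2/4)\rho^*$.

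## 4 Discrete uncertainty

### 4.1 The guarantee of the bivariate linear program

The first theorem shows that the gap in Example 2 has the largest possible order when the number of pieces is fixed.

**Theorem 4.1.** *Under (A1) and (A2),*

$$\rho^*\le\rho_{\rm bi}\le K(N+1)\,\rho^*.$$

*Proof.* The proof is in Appendix A. ∎

### 4.2 Hardness of improving the guarantee

Example 2 suggests that well chosen multivariate constraints could improve this guarantee. We now show that they cannot improve its exponent in polynomial time unless P = NP.

Let $G$ be a simple graph on $[n]$, with $n\ge2$, and let $d\ge2$ be an integer. We use the following terms.

- A *label* is a pair $(i,u)\in[d]\times[n]$. Two labels $(i,u)$ and $(i',u')$ *clash* if $i=i'$ and $uu'$ is an edge of $G$.
- Two sets of labels clash if some label of one clashes with some label of the other.
- A *word* is an element $v$ of $V=[n]^d$. We identify it with the set of labels $\{(i,v_i)\mid i\in[d]\}$. No word clashes with itself.

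Let $V_\ell$ be the set of words that contain the label $\ell$. Let $\Gamma(v)$ be the set of words that do not clash with $v$, so that $v\in\Gamma(v)$. In the representation (3.5), the sample consists of

$$(V_\ell,\ V\setminus V_\ell)\ \text{ for every label }\ell,\qquad(\{v\},\ \Gamma(v))\ \text{ for every word }v. \tag{4.1}$$

We call these the *label samples* and the *word samples*. The scenario is $s=(V,V)$. Here $N=2n^d$ and $m=dn+n^d\le N$.

**Theorem 4.2.** *For the sample (4.1) and the cost $g^s$,*

$$\frac{1}{m\,\chi(G)^d}\ \le\ \rho^*\ \le\ \frac{C}{m\,\chi(G)^d},\qquad C=52\,(dn)^{16}(1+\ln n)^d.$$

*Moreover, there is a submodular $h:\{0,1\}^N\to[0,1]$ with $h(s)=1$ and $\mathbb E_{\hat{\mathbb P}}[h]\le C/(m\,\chi(G)^d)$.*

*Proof.* The proof is in Appendix A. ∎

The exponent $16$ does not depend on $d$. For large fixed $d$, the factor $C$ is thus at most a small power of $N$. This yields the main result.

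**Theorem 4.3.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\rho^*$ within a factor $N^{1-\epsilon}$ under (A1) and (A2). This holds even when $m\le N$ and $g=g^s$ for a given scenario $s$.*

*Proof.* The proof is in Appendix A. ∎

Three remarks explain what this means for the model of [13].

**(a)** Consider any polynomial time rule that reads the sample and the cost and returns a set (1.2) containing $\hat{\mathbb P}$, with polynomial time evaluation procedures for its functions. By [13, Theorem 4.1], the resulting bound can be computed in polynomial time, and it is at least $\rho^*$. Unless P = NP, it therefore exceeds $N^{1-\epsilon}\rho^*$ on some instances. No restriction on the number of variables in each function is needed.

**(b)** Two pieces is the smallest hard case. If $K=1$, then $g$ is supermodular. The comonotonic distribution with the empirical marginals then attains both $\rho^*$ and $\rho_{\rm bi}$, by (B3).

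**(c)** On the instances (4.1), Example 1 gives $\rho_{\rm bi}=1/m$ for every graph. For fixed $d$, the function $h$ in Theorem 4.2 can be evaluated in polynomial time once a suitable induced subgraph and its independence number are known. So one efficiently computable constraint comes within a factor $C$ of $\rho^*$. The hard task is to find it.

### 4.3 A stronger linear program for many pieces

Let $\kappa=\lceil\sqrt{N+1}\,\rceil$. Add to (3.1) the variables $w_{i,k,r}\ge0$ for $0\le i\le N$, $k\in[K]$ and $r\in[m]$, together with the constraints

$$
\begin{aligned}
z_{i,j,k}&\le\sum_{r\in[m]}w_{i,k,r}\,\xi^r_i(1-\xi^r_j), && (i,j)\in\mathcal I,\ k\in[K],\\
\sum_{k\in[K]}w_{i,k,r}&\le\kappa/m, && 0\le i\le N,\ r\in[m].
\end{aligned}\tag{4.2}
$$

Let $\rho_{\rm lp}$ be the optimal value of the enlarged program. The new constraints limit how often one sample can be reused by different pieces. Such reuse is what causes the gap in Example 3.

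**Theorem 4.4.** *Under (A1) and (A2),*

$$\rho^*\le\rho_{\rm lp}\le(N+1)\min(K,\kappa)\,\rho^*.$$

*Proof.* The proof is in Appendix A. ∎

Two remarks follow.

**(a)** The validity of (4.2) rests on approximating a maximum of nonnegative additive set functions by the square root of an additive one. This use of John's ellipsoid comes from [3, 9].

**(b)** Suppose the cost depends on a decision and satisfies (A2) for every feasible decision. The inequalities in Theorems 4.1 and 4.4 then hold for each decision separately. A decision that minimizes $\rho_{\rm bi}$ or $\rho_{\rm lp}$ is therefore optimal over $\mathcal P^*$ up to the corresponding factor.

## 5 Continuous uncertainty

For a listed family of Lipschitz constraints on a box, [13, Theorem 5.1] gives an algorithm whose running time is polynomial in the inverse of the permitted error. It builds on the discretization of Bach [2] and may violate the constraints slightly. We show that such a tolerance does not remove our lower bound.

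For $\delta\ge0$, let $\mathcal P^*_\delta$ consist of the distributions on $[0,1]^N$ that satisfy

$$\mathbb E_{\mathbb P}[f]\le\mathbb E_{\hat{\mathbb P}}[f]+\delta$$

for every submodular $f:[0,1]^N\to\mathbb R$ that is $1$-Lipschitz in the infinity norm. Let $\rho^*_\delta$ be the value of (1.1) over this set.

**Theorem 5.1.** *Fix $\epsilon\in(0,1)$ and a tolerance $\delta=\delta(N)\in[0,N^{-3}]$. Given $m\le N$ samples in $\{0,1\}^N$ and the cost $g^s$, it is NP-hard to approximate $\rho^*_\delta$ within a factor $N^{1-\epsilon}$.*

*Proof.* The proof is in Appendix A. ∎

The pieces of $g^s$ are $N$-Lipschitz, and $\rho^*_\delta\ge N^{-2}$ on the hard instances. Unless P = NP, no algorithm can therefore compute $\rho^*_\delta$ to additive error $\delta$ in time polynomial in $N$, $m$ and $1/\delta$.

## 6 Conclusion

For Bernoulli data and nonnegative costs with a fixed number $K\ge2$ of supermodular quadratic pieces, multivariate submodular constraints can sharpen the bivariate bound by a factor of order $N$, and by no more. Unless P = NP, no polynomial time method guarantees a loss of at most $N^{1-\epsilon}$. In this sense the compact linear program of [13] is optimal.

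For unrestricted $K$, that program can be improved. The best exponent attainable in polynomial time is then at most $3/2$, and at least $1$ unless P = NP. Determining it remains open.

## Appendix A: Proofs

### Proof of Theorem 4.1

The following lemma is also used for Theorem 4.4.

**Lemma A.1.** *Let $\mu,\pi_0,\dots,\pi_N$ be finite measures on $\{0,1\}^N$, with $\mu$ comonotonic. Suppose that*

$$\mu(\tilde\xi_i=1,\tilde\xi_j=0)\le\pi_i(\tilde\xi_i=1,\tilde\xi_j=0)\qquad\forall(i,j)\in\mathcal I.$$

*Then $\int h\,d\mu\le\sum_{i=0}^N\int h\,d\pi_i$ for every nonnegative submodular $h$.*

*Proof.* For $0\le i\le N$, let $U_i=\{\xi\mid\xi_i=1\}$, so that $U_0$ is the whole cube. For $\xi\in U_i$, define

$$h_i(\xi)=\min\{h(\eta)\mid\eta\in U_i,\ \eta\le\xi\}.$$

This function is nonincreasing and satisfies $0\le h_i\le h$. It is also submodular on $U_i$. Indeed, if $\eta$ and $\eta'$ are minimizers for two points, then $\eta\wedge\eta'$ and $\eta\vee\eta'$ are feasible for the meet and the join of those points.

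Every $\xi$ is the join of its minimizers over the indices $0\le i\le N$ with $\xi_i=1$. By (B2), $h(\xi)\le\sum_{i:\,\xi\in U_i}h_i(\xi)$. It therefore suffices to prove

$$\int_{U_i}h_i\,d\mu\le\int_{U_i}h_i\,d\pi_i.$$

The hypothesis for $j=N+1$ says that $\mu(U_i)\le\pi_i(U_i)$. Let $\mu'$ be the restriction of $\mu$ to $U_i$, with the extra mass $\pi_i(U_i)-\mu(U_i)$ placed at the all-ones vector. It is still comonotonic. Let $\pi'$ be the comonotonic measure with the same mass and marginals as the restriction of $\pi_i$ to $U_i$.

The measures $\mu'$ and $\pi'$ have equal mass, and $\mu'(\tilde\xi_j=0)\le\pi'(\tilde\xi_j=0)$ for all $j\in[N]$. In the parametrization (B3), the vector for $\mu'$ thus dominates the vector for $\pi'$ at every parameter value. Hence

$$\int_{U_i}h_i\,d\mu\le\int h_i\,d\mu'\le\int h_i\,d\pi'\le\int_{U_i}h_i\,d\pi_i.$$

The three inequalities use, in order, that $h_i$ is nonnegative, nonincreasing and submodular. ∎

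Since $\mathcal P^*\subseteq\mathcal P_{\rm bi}$, we have $\rho^*\le\rho_{\rm bi}$. For the other inequality, take an optimal solution of (3.1) and its comonotonic measures $\mu_k$. Let $h$ be optimal in (3.4), so that $h\ge g\ge0$. By (3.3) and $z_{i,j,k}\le p_{i,j}$, Lemma A.1 applies to each $\mu_k$ with all $\pi_i=\hat{\mathbb P}$. Thus

$$\rho_{\rm bi}\le\sum_k\int g_k\,d\mu_k\le\sum_k\int h\,d\mu_k\le K(N+1)\,\mathbb E_{\hat{\mathbb P}}[h]=K(N+1)\rho^*.\qquad∎$$

### Proof of Theorem 4.2

Write $\chi=\chi(G)$, and let $M=dn$ be the number of labels. Step (1) proves the lower bound on $\rho^*$.

For the upper bound, the starting point is the submodular function $|S\cap T|$. It is large at $s$ and zero on the label samples, but it equals $1$ on each of the many word samples. Steps (2)–(7) perturb it so that it vanishes on the word samples. The size of the perturbation is controlled by an independence number.

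**Step (1): The lower bound.**

Let $h$ be feasible in (3.4), so that $h\ge0$ and $h(s)\ge1$. Take a proper coloring of $G$ with classes $I_1,\dots,I_\chi$. The blocks $Z=I_{c_1}\times\dots\times I_{c_d}$, for $c\in[\chi]^d$, partition $V$. No two words in a block clash. By (3.5),

$$\bigwedge_{i\in[d]}\ \bigvee_{u\in I_{c_i}}\big(V_{(i,u)},\,V\setminus V_{(i,u)}\big)=(Z,\,V\setminus Z),\qquad\bigvee_{v\in Z}\big(\{v\},\Gamma(v)\big)=\Big(Z,\ \bigcap_{v\in Z}\Gamma(v)\Big).$$

The last intersection contains $Z$, so the meet of these two points is $(Z,V)$. The join of $(Z,V)$ over all blocks is $s$.

This expression for $s$ uses each word sample once and each label sample $\chi^{d-1}$ times. By (B2),

$$1\le h(s)\le\chi^{d-1}\,m\,\mathbb E_{\hat{\mathbb P}}[h].$$

In particular, $\rho^*\ge1/(m\chi^d)$.

**Step (2): Choosing an induced subgraph.**

Choose a nonempty $W\subseteq[n]$ that maximizes $\omega=|W|/\alpha(G[W])$. Color $G$ by repeatedly removing a maximum independent set, and divide a unit charge equally among the vertices of each removed set. A vertex that is removed while $j$ vertices remain is charged at most $\omega/j$. Summing the charges gives

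$$\chi\le\omega\sum_{j=1}^n\frac1j\le\omega(1+\ln n). \tag{A.1}$$

If $G[W]$ has no edge, then $\omega=1$ and so $C\ge\chi^d$. For any word $v$, the function $h=\xi_v(1-\xi'_v)$ has empirical mean $1/m$ and proves the theorem in this case. Assume from now on that $G[W]$ has an edge.

Put $V'=W^d$ and $t=\alpha(G[W])^d$. A set of pairwise nonclashing words in $V'$ projects to an independent set in each position. It therefore has at most $t$ elements.

In Steps (3)–(6), all words belong to $V'$, and $S,T\subseteq V'$.

**Step (3): A perturbation of $|S\cap T|$.**

A *pattern* is a set of one or two labels. There are at most $M^2$ patterns. Let $\langle S\rangle$ be the set of patterns contained in some word of $S$. For a word $v$, let $\langle S\rangle_v$ be the set of patterns in $\langle S\rangle$ that clash with $v$. No subset of $v$ clashes with $v$, so

$$\langle S+v\rangle_v=\langle S\rangle_v. \tag{A.2}$$

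Define two quantities.

- $c_v(S,T)$ equals $1$ if some member of $\langle S\rangle_v$ clashes with some member of $\langle T\rangle_v$, and $0$ otherwise.
- $u_v(S,T)$ is the number of members of $\langle T\rangle_v$ that clash with no member of $\langle S\rangle_v$.

Set

$$F_v(S,T)=\mathbb 1_{v\in S\cap T}\,c_v(S,T)+\mathbb 1_{v\in S}\,u_v(S,T)+\mathbb 1_{v\in T}\,u_v(T,S),\qquad F=\sum_{v\in V'}F_v.$$

Each $F_v$ is nonnegative and symmetric in $S$ and $T$.

Call $(S,T)$ *clash-free* if no word of $S$ clashes with a word of $T$. For such a pair, $v\in S$ implies $\langle T\rangle_v=\emptyset$, and $v\in T$ implies $\langle S\rangle_v=\emptyset$. Hence $F$ vanishes on clash-free pairs.

**Step (4): The perturbation is small.**

We claim that, for all $S$ and $T$,

$$\big|\,F(S,T)-|S\cap T|\,\big|\le\beta:=4M^3t. \tag{A.3}$$

Call $v\in S$ *exposed in $S$* if it has a label $\ell$ such that no word of $S$ containing $\ell$ clashes with $v$. Two words that are exposed through the same label do not clash. So at most $Mt$ words are exposed in $S$.

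Suppose that $v\in S$ is not exposed in $S$. Then some word of $S$ clashes with $v$, so $\langle S\rangle_v\ne\emptyset$.

We also have $u_v(S,T)=0$ for every $T$. To see this, let $B$ be a pattern that clashes with $v$, say through the label $\ell\in v$. Some word $w\in S$ contains $\ell$ and clashes with $v$, say through the label $\ell'\in w$. The pattern $\{\ell,\ell'\}$ then belongs to $\langle S\rangle_v$ and clashes with $B$.

The same statements hold with $S$ and $T$ exchanged. In particular, $c_v(S,T)=1$ if $v\in S\cap T$ is exposed in neither set. It follows that $F_v(S,T)=\mathbb 1_{v\in S\cap T}$ for every word that is exposed in neither set.

At most $2Mt$ words remain. For each of them, the difference $F_v(S,T)-\mathbb 1_{v\in S\cap T}$ lies in $[-1,2M^2]$. This proves (A.3).

**Step (5): A correcting term.**

Let $E$ be a nonempty set of at most three ordered pairs $(A,B)$ of clashing patterns. View $E$ as the edge set of a bipartite graph whose two sides are separate copies of the set of patterns. Let $\nu_E(S,T)$ be the size of a largest matching in $E\cap(\langle S\rangle\times\langle T\rangle)$. Define

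$$R(S,T)=\sum_E\nu_E(S,T),$$

where the sum is over all such sets $E$. There are at most $M^{12}$ of them, so $0\le R\le3M^{12}$. The function $R$ is symmetric and vanishes on clash-free pairs.

Each $\nu_E$ is submodular. This follows from (B4), the monotonicity of the matching number, and the relations

$$\langle S\cup S'\rangle=\langle S\rangle\cup\langle S'\rangle,\qquad\langle S\cap S'\rangle\subseteq\langle S\rangle\cap\langle S'\rangle.$$

**Step (6): The function $H=F+4\beta R$ is submodular.**

By (B1) and symmetry, it suffices to check two kinds of squares. For a function $f$, their *slacks* are

$$
\begin{aligned}
\text{(I)}\quad&f(S+x,T)+f(S+x',T)-f(S,T)-f(S+x+x',T), && x,x'\notin S,\ x\ne x',\\
\text{(II)}\quad&f(S,T)+f(S+x,T+y)-f(S+x,T)-f(S,T+y), && x\notin S,\ y\notin T.
\end{aligned}
$$

The function $|S\cap T|$ has nonnegative slacks. By (A.3), every slack of $F$ is therefore at least $-4\beta$. Every slack of every $\nu_E$ is nonnegative. So it suffices to prove the following claim.

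*Claim. If some $F_v$ has negative slack on a square, then some $\nu_E$ has slack $1$ on that square.*

We first show that $v$ is not one of the added words. By (A.2), for $v\notin S$,

$$F_v(S+v,T)-F_v(S,T)=\mathbb 1_{v\in T}\,c_v(S,T)+u_v(S,T).$$

The right side is nondecreasing in $T$, because each of its terms is. It is also nonincreasing in $S$. Indeed, $u_v(S,T)$ is nonincreasing in $S$. If enlarging $S$ changes $c_v$ from $0$ to $1$, then some member of $\langle T\rangle_v$ gains its first clashing partner, and $u_v(S,T)$ drops by at least one.

Thus $F_v$ has nonnegative slack whenever $v$ is added to $S$. By symmetry, the same holds when $v$ is added to $T$. We may therefore assume that $\mathbb 1_{v\in S}$ and $\mathbb 1_{v\in T}$ are constant on the square.

For a pattern $B$, let $J_B(S)$ be the indicator that $\langle S\rangle$ contains a pattern that clashes with both $v$ and $B$. Then

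$$u_v(S,T)=\sum_{B\text{ clashing with }v}\mathbb 1_{B\in\langle T\rangle}\,\big(1-J_B(S)\big). \tag{A.4}$$

*Case (I).* With $T$ fixed, $c_v(S,T)$ is the indicator that $S$ meets a fixed set of words, and $u_v(T,S)$ is a sum of such indicators. Both have nonnegative slack. So the negative slack comes from a term of (A.4). This means that some $B\in\langle T\rangle$ satisfies

$$J_B(S)=0,\qquad J_B(S+x)=J_B(S+x')=1.$$

There are then patterns $A\subseteq x$ and $A'\subseteq x'$, possibly equal, that clash with $B$ and lie outside $\langle S\rangle$. Take $E=\{(A,B),(A',B)\}$. The function $\nu_E$ is $0$ at $(S,T)$ and $1$ at the other three corners. Its slack is $1$.

*Case (IIa): $u_v(S,T)$ or $u_v(T,S)$ has negative slack.* By symmetry, assume it is the first. The slack of the term for $B$ in (A.4) is

$$-\big(\mathbb 1_{B\in\langle T+y\rangle}-\mathbb 1_{B\in\langle T\rangle}\big)\big(J_B(S+x)-J_B(S)\big).$$

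If this is negative, then $B\in\langle T+y\rangle\setminus\langle T\rangle$, and $B$ clashes with some $A\in\langle S+x\rangle\setminus\langle S\rangle$. Take $E=\{(A,B)\}$. The function $\nu_E$ is $1$ at $(S+x,T+y)$ and $0$ at the other three corners. Its slack is $1$.

*Case (IIb): $v\in S\cap T$ and $c_v$ has negative slack.* The function $c_v$ takes values in $\{0,1\}$ and is nondecreasing in both arguments. Negative slack therefore forces

$$c_v(S,T)=0,\qquad c_v(S+x,T)=c_v(S,T+y)=1.$$

The change at $(S+x,T)$ gives a pattern $A\in\langle S+x\rangle\setminus\langle S\rangle$ that clashes with some $B'\in\langle T\rangle_v$. The change at $(S,T+y)$ gives a pattern $B\in\langle T+y\rangle_v\setminus\langle T\rangle$.

Both $B$ and $B'$ clash with $v$. Choosing one label of $v$ for each of them gives a pattern $A'\subseteq v$ that clashes with both. Since $v\in S$, we have $A'\in\langle S\rangle$. In particular, $A\ne A'$ and $B\ne B'$. Take

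$$E=\{(A,B'),\ (A',B'),\ (A',B)\}.$$

The available edges at the four corners are as follows.

| Corner | Available edges | $\nu_E$ |
|---|---|---|
| $(S,T)$ | $(A',B')$ | 1 |
| $(S+x,T)$ | $(A,B')$ and $(A',B')$ | 1 |
| $(S,T+y)$ | $(A',B')$ and $(A',B)$ | 1 |
| $(S+x,T+y)$ | all three | 2 |

The slack is $1+2-1-1=1$. This proves the claim, so $H$ is submodular.

**Step (7): The upper bound.**

Extend $H$ to all $S,T\subseteq V$ by evaluating it at $(S\cap V',T\cap V')$. It remains nonnegative and submodular. Its values on the samples and the scenario are bounded as follows.

- Each word sample is clash-free, so $H$ vanishes on it.
- Each label sample has $S\cap T=\emptyset$. By (A.3), its value is at most $\beta+12\beta M^{12}\le52M^{15}t$.
- Since $G[W]$ has an edge, $R(V',V')\ge1$. Hence $H(s)\ge|V'|-\beta+4\beta\ge|W|^d$.

The function $H$ vanishes when $S$ or $T$ is empty. By the inequalities of type (II), the increment from adding a word to $S$ is at least its value at $T=\emptyset$, which is zero. The same holds for $T$. So $H$ is nondecreasing in both arguments, and $H\le H(s)$.

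The function $h=H/H(s)$ therefore takes values in $[0,1]$ and is feasible in (3.4). There are $M$ label samples, so

$$\rho^*\le\mathbb E_{\hat{\mathbb P}}[h]\le\frac{52M^{16}\,t}{m\,|W|^d}=\frac{52M^{16}}{m\,\omega^d}\le\frac{C}{m\,\chi^d}.$$

The last inequality is (A.1). ∎

### Proof of Theorem 4.3

Fix $d=\lceil32/\epsilon\rceil$. Given $G$, the sample (4.1) can be constructed in polynomial time. Suppose that $\rho^*\le\hat\rho\le N^{1-\epsilon}\rho^*$, and put $\hat\chi=(m\hat\rho)^{-1/d}$. Theorem 4.2 gives

$$\hat\chi\le\chi(G)\le\big(CN^{1-\epsilon}\big)^{1/d}\,\hat\chi.$$

Since $N=2n^d$ and $16/d\le\epsilon/2$,

$$\big(CN^{1-\epsilon}\big)^{1/d}\le(104\,d^{16})^{1/d}\,(1+\ln n)\,n^{1-\epsilon/2}=o\big(n^{1-\epsilon/4}\big).$$

Rescaling and rounding $\hat\chi$ thus approximates $\chi(G)$ within $n^{1-\epsilon/4}$ for all sufficiently large $n$. Graphs of bounded size can be handled exactly. By (B6), this approximation problem is NP-hard. ∎

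### Proof of Theorem 4.4

**Step (1): $\rho^*\le\rho_{\rm lp}$.**

Take $\mathbb P\in\mathcal P^*$ and define $(x,z)$ by (3.2). We must find $w$ that satisfies (4.2). These constraints separate over $i$, so fix $0\le i\le N$. Put

$$\zeta(\xi)=\big(\xi_i(1-\xi_j)\big)_{j\in[N+1]}.$$

By Farkas' lemma, the required $w_{i,k,r}$ exist provided that, for all $y_1,\dots,y_K\in\mathbb R_+^{N+1}$,

$$\sum_k\sum_j y_{k,j}\,z_{i,j,k}\le\kappa\,\mathbb E_{\hat{\mathbb P}}[\phi],\qquad\text{where }\phi(\xi)=\max_k\ y_k^\top\zeta(\xi). \tag{A.5}$$

By (3.2), the left side of (A.5) is at most $\mathbb E_{\mathbb P}[\phi]$.

Apply (B5) to the seminorm $\zeta\mapsto\max_k\sum_jy_{k,j}|\zeta_j|$. The entries of $\zeta(\xi)$ are binary, so we obtain weights $e_j\ge0$ with

$$f\le\phi\le\kappa f,\qquad f(\xi)=\xi_i\Big(\sum_{j\ne i}e_j(1-\xi_j)\Big)^{1/2}.$$

The square root factor is nonnegative and nonincreasing. It is submodular because it is a concave function of a nonnegative weighted sum of coordinates. Multiplying it by $\xi_i$ keeps all mixed second differences nonpositive, so $f$ is submodular. Therefore

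$$\mathbb E_{\mathbb P}[\phi]\le\kappa\,\mathbb E_{\mathbb P}[f]\le\kappa\,\mathbb E_{\hat{\mathbb P}}[f]\le\kappa\,\mathbb E_{\hat{\mathbb P}}[\phi].$$

This proves (A.5), and hence $\mathbb E_{\mathbb P}[g]\le\rho_{\rm lp}$.

**Step (2): $\rho_{\rm lp}\le(N+1)\min(K,\kappa)\rho^*$.**

Since $\rho_{\rm lp}\le\rho_{\rm bi}$, Theorem 4.1 gives the bound with $K$.

For the bound with $\kappa$, take an optimal $(x,z,w)$ and its comonotonic measures $\mu_k$. Let $h$ be optimal in (3.4). By (3.3) and (4.2), Lemma A.1 applies to $\mu_k$ when $\pi_i$ is the sum over $r$ of point masses $w_{i,k,r}$ at $\xi^r$. Consequently,

$$\rho_{\rm lp}\le\sum_k\int h\,d\mu_k\le\sum_{i=0}^N\sum_{r\in[m]}\sum_{k\in[K]}w_{i,k,r}\,h(\xi^r)\le(N+1)\,\kappa\,\rho^*.\qquad∎$$

### Proof of Theorem 5.1

Use the sample (4.1). A submodular function on $[0,1]^N$ restricts to a submodular function on $\{0,1\}^N$. Hence $\mathcal P^*\subseteq\mathcal P^*_\delta$, and

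$$\rho^*_\delta\ge\frac1{m\,\chi(G)^d}\ge N^{-2}.$$

Let $h$ be the function in Theorem 4.2, and let $\bar h$ be its multilinear extension to $[0,1]^N$. The first and mixed second derivatives of $\bar h$ are averages of the corresponding differences of $h$. So $\bar h$ is submodular, and $\bar h/N$ is $1$-Lipschitz in the infinity norm. Since $h\ge0$ and $h(s)=1$,

$$\bar h(\xi)\ge\prod_{i\in[N]}\big(1-|\xi_i-s_i|\big)\ge g^s(\xi).$$

Every $\mathbb P\in\mathcal P^*_\delta$ therefore satisfies

$$\mathbb E_{\mathbb P}[g^s]\le\mathbb E_{\hat{\mathbb P}}[h]+N\delta\le\frac{C+1}{m\,\chi(G)^d}.$$

Thus the bounds of Theorem 4.2 hold for $\rho^*_\delta$ with $C+1$ in place of $C$. The proof of Theorem 4.3 now applies with a change in the constant only. ∎

## Appendix B: Known results used in the proofs

**(B1) Squares.** A function on $\{0,1\}^N$ is submodular if and only if its mixed second difference in every two distinct coordinates is nonpositive everywhere [11]. In the representation (3.5), this says that the slacks (I), their analogues for $T$, and the slacks (II) are nonnegative.

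**(B2) Meets and joins.** If $h$ is nonnegative and submodular, then $h(\xi\wedge\eta)$ and $h(\xi\vee\eta)$ are each at most $h(\xi)+h(\eta)$. By induction, the value of $h$ at an expression built from meets and joins is at most the sum of its values at the inputs, counted with multiplicity.

**(B3) Comonotonic measures.** Let $0\le x_j\le x_0$ for $j\in[N]$. The comonotonic measure with mass $x_0$ and marginals $x_j$ is the image of Lebesgue measure on $(0,x_0)$ under the map $\tau\mapsto(\mathbb 1_{\tau\le x_j})_{j\in[N]}$. Among all measures on $\{0,1\}^N$ with this mass and these marginals, it is the only one supported on a chain. It minimizes the integral of every submodular function among these measures [11, 21].

**(B4) Ranks and matchings.** Let $r(X,Y)$ be the rank of the submatrix of a fixed matrix with row set $X$ and column set $Y$. Then [18]

$$r(X,Y)+r(X',Y')\ge r(X\cup X',\,Y\cap Y')+r(X\cap X',\,Y\cup Y').$$

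If the nonzero entries are distinct indeterminates, then $r(X,Y)$ is the matching number of the corresponding induced bipartite graph. So matching numbers satisfy the same inequality.

**(B5) John's theorem** [10]. Suppose that a seminorm on $\mathbb R^q$ is invariant under changes of sign of the coordinates. Then there are $e_1,\dots,e_q\ge0$ such that

$$\Big(\sum_je_j\zeta_j^2\Big)^{1/2}\le\|\zeta\|\le\sqrt q\,\Big(\sum_je_j\zeta_j^2\Big)^{1/2}\qquad\forall\zeta\in\mathbb R^q.$$

For a norm, the John ellipsoid of the unit ball is unique, so it inherits the sign symmetries and is aligned with the axes. For a seminorm, first discard the coordinates on which it vanishes.

**(B6) Coloring.** For every fixed $\epsilon>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\epsilon}$. This is Zuckerman's derandomization [23] of a theorem of Feige and Kilian [8].
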